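# THE LIMITS OF FEATURE ANNEALING IN HIGH-DIMENSIONAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

Fan and Fan [*Ann. Statist.* **36** (2008) 2605–2637] show that noise accumulation can reduce the independence rule to guessing, and their features annealed independence rule (FAIR) counters it by thresholding. We determine how much thresholding leaves unused and how much other weights can recover. We consider two Gaussian classes with identity covariance, equal sample sizes and individually weak effects drawn from an arbitrary symmetric distribution, with $(\log p)^5\ll n\ll p$. Let $L=\log(p/n)$. With its threshold chosen in hindsight, FAIR retains in the worst case a fraction $4/L$ of the squared separation of the Bayes rule, and nearest shrunken centroids retains $8/L$. Both constants are asymptotically exact. No family of weight functions of pseudo-dimension $d\le\sqrt L$ guarantees a fraction of larger order than $\sqrt d/L^{1/4}$, and an explicit family of dimension $O(d)$ attains this order. Hence dimension of order $\sqrt{\log(p/n)}$ is necessary and sufficient for the best member of a family to be consistent whenever the Bayes rule is.

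**1. Introduction.** When the features far outnumber the observations, a linear classifier is often built by giving each feature a weight that depends on its two-sample statistic. The independence rule studied by Bickel and Levina (2004) uses the statistic itself. Fan and Fan (2008) prove that the accumulated errors in these weights can overwhelm a large signal, and their FAIR discards all statistics below a threshold. The nearest shrunken centroids method of Tibshirani et al. (2002) uses soft thresholding instead.

Later theory has been favorable to thresholding. When the useful features are rare and share one small amplitude, Donoho and Jin (2009) find the region of sparsity and strength exponents in which the ideal threshold succeeds. The lower bounds of Ingster, Pouet and Tsybakov (2009) and Jin (2009) show that no classifier has a better boundary. Fan, Jin and Yao (2013) extend this theory to sparse precision matrices, and Moryoussef and Kipnis (2026) to several classes. These phase diagrams do not resolve logarithmic factors. A second line of work weights the features by estimated posterior means; see Efron (2009), Greenshtein and Park (2009), Dicker and Zhao (2016) and Ouyang and Liang (2017). It reports numerical gains over thresholding. To our knowledge, the largest possible gain has not been determined.

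We determine it in a Gaussian model with identity covariance and weak, symmetrically distributed effects. The squared separation of the Bayes rule can exceed that of optimally tuned FAIR by the factor $\frac14\log(p/n)$, and asymptotically by no more. For shrunken centroids the factor is half as large. There are therefore sparse problems in which both methods are as poor as guessing at every threshold, while another independence rule has vanishing error.

It is natural to ask whether a better shrinkage function, perhaps with a few more tuning parameters, removes the defect. We prove that it can reduce the loss to order $\{\log(p/n)\}^{1/4}$ and no further. More generally, we find the order of the smallest loss as a function of the number of tuning parameters, measured by pseudo-dimension. The lower bounds hold however the parameters are selected, even with knowledge of the true means.

Several ingredients have precedents. Our population criterion is the proxy separation of Donoho and Jin (2009). They also observe that, for sufficiently weak effects, the ideal threshold is twice the effect size, and our examples superpose many such effects. Pseudo-dimension is used to measure the size of an approximating family by Maiorov and Ratsaby (1999).

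Section 2 gives the model and the Bayes error. Section 3 treats hard and soft thresholding, and Section 4 treats general families. Section 5 concludes. The proofs are collected in the Appendix.

**2. Impact of unknown effects.** The classes $\mathcal C_1$ and $\mathcal C_2$ have distributions $N(\boldsymbol\mu+\boldsymbol\alpha/2,\mathbf I_p)$ and $N(\boldsymbol\mu-\boldsymbol\alpha/2,\mathbf I_p)$, and we have $n/2$ independent observations from each. The covariance is known, as in Theorems 4 and 5 of Fan and Fan (2008). Let $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\alpha}$ be the average and the difference of the sample means. The two-sample statistics are
$$X_j=\sqrt n\,\hat\alpha_j/2=\theta_j+Z_j,\qquad \theta_j=\sqrt n\,\alpha_j/2,$$
where the $Z_j$ are independent $N(0,1)$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and put $L=\log(p/n)$.

CONDITION 1.

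(a) $n=o(p)$ and $(\log p)^5=o(n)$.

(b) The $\theta_j$ are drawn, independently of each other and of the noise, from a symmetric distribution $G=G_n$ on $[-B,B]$, where $B=\sqrt n/(\log p)^2$.

The support condition says that $|\alpha_j|\le2/(\log p)^2$. Since $B/\sqrt{\log p}\to\infty$, it allows effects well above the level at which they can be detected individually. Sparsity is allowed but not required.

For an odd weight function $w$, define
$$\hat\delta_w(\mathbf y)=\sum_{j=1}^p w(X_j)(y_j-\hat\mu_j).$$
A new observation $\mathbf y$ is assigned to $\mathcal C_1$ if $\hat\delta_w(\mathbf y)>0$, with ties broken by a fair coin. Let $W(\hat\delta_w)$ be the error given the effects and the training data, averaged over the two classes. Let $R(G)$ be the smallest expected error of any classifier, linear or not, that may use $G$ and $\boldsymbol\mu$ as well as the data. For a generic coordinate $(X,\theta)$, put
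$$\eta(x)=E(\theta\mid X=x),\qquad v=E\eta(X)^2,\qquad D(G)=pv/n .$$

THEOREM 1. *Under Condition 1, both $R(G)$ and $EW(\hat\delta_\eta)$ equal $\bar\Phi(\sqrt{D(G)})+o(1)$, uniformly in $G$.*

This is the benchmark suggested by the empirical Bayes literature. It identifies $D(G)$ as the squared separation attainable from the training data. In particular, the Bayes error tends to zero if and only if $D(G)\to\infty$.

A *family* $\mathcal W$ is a nonempty set of odd Borel functions that is closed under multiplication by nonnegative constants. It may depend on $n$ and $p$, and we make the usual assumption that suprema over it are measurable. For a sequence $0<D_n\le p/n$, let $\Gamma$ be the set of distributions in Condition 1(b) with $D(G)\ge D_n$. The worst case error of the family is
$$W^*(\mathcal W)=\sup_{G\in\Gamma}E\inf_{w\in\mathcal W}W(\hat\delta_w).\tag{2.1}$$
The infimum is inside the expectation, so a lower bound on (2.1) applies to every method of tuning. By Theorem 1, the worst case Bayes error over $\Gamma$ is $\bar\Phi(\sqrt{D_n})+o(1)$.

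**3. Feature selection by thresholding.** Let $\mathcal W_{\rm FAIR}$ and $\mathcal W_{\rm NSC}$ consist of the nonnegative multiples of, respectively,
$$\psi_t(x)=x1\{|x|>t\}\quad\text{and}\quad\psi_t(x)=\operatorname{sgn}(x)(|x|-t)_+,\qquad t\ge0 .$$
Keeping any number of the most significant features is a choice of $t$ in the first family.

THEOREM 2. *Under Condition 1,*
$$W^*(\mathcal W_{\rm FAIR})=\bar\Phi\big(\sqrt{4D_n/L}\big)+o(1),\qquad W^*(\mathcal W_{\rm NSC})=\bar\Phi\big(\sqrt{8D_n/L}\big)+o(1).$$

If $D_n\to\infty$ and $D_n=o(L)$, the Bayes error vanishes throughout $\Gamma$, while both worst case errors tend to $1/2$. If $D_n/L\to\infty$, both methods succeed throughout $\Gamma$.

The least favorable distribution has the same form for both methods. It has $O(\sqrt{np})$ nonzero effects on average. Their magnitudes have density proportional to $\theta^{-1/2}e^{-\theta^2/2}$ on an interval running from order $L^{1/4}$ to about $\sqrt{L/2}$. The usable signal is then spread evenly over the logarithmic scale of $P$-values, on a range of length about $L$. A threshold exploits only a bounded part of this range, because its noise is dominated by the features that barely pass it.

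**4. Independence rules with several tuning parameters.** The *dimension* of a set of functions will mean its pseudo-dimension, that is, the Vapnik–Chervonenkis dimension of the sets $\{(x,s):s<w(x)\}$. If the difference of any two members has at most $r$ sign changes, then the dimension is at most $r+1$. Indeed, realizing both alternating patterns on $r+2$ points would require $r+1$ sign changes. Thus hard and soft thresholding, SCAD, the elastic net and all piecewise polynomial families with boundedly many pieces of bounded degree have bounded dimension.

THEOREM 3. *There is an absolute constant $C$ such that, under Condition 1, every family of dimension at most $d$, where $1\le d\le\sqrt L$, satisfies*
$$W^*(\mathcal W)\ge\bar\Phi\Big(C\big\{D_n\sqrt d/L^{1/4}\big\}^{1/2}\Big)-o(1).$$

To attain this bound, let $\mathcal V_k$ consist of $\mathcal W_{\rm FAIR}$ and the *window rules*
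$$w(x)=\operatorname{sgn}(x)\,e^{x^2/4}\sum_{i=1}^k c_i1\{|x|\in I_i\},\tag{4.1}$$
where $c_i\ge0$ and the $I_i$ are bounded intervals. The factor $e^{x^2/4}$ makes the null features contribute the same amount of noise in all parts of a window.

THEOREM 4. *There are absolute constants $c,C>0$ such that $\mathcal V_k$ has dimension at most $Ck$ and, under Condition 1 and for $1\le k\le\sqrt L$,*
$$W^*(\mathcal V_k)\le\bar\Phi\Big(c\big\{D_n\sqrt k/L^{1/4}\big\}^{1/2}\Big)+o(1).$$

A single window lowers the requirement for uniform consistency from $D_n\gg L$ to $D_n\gg L^{1/4}$. By Theorem 3, no family of bounded dimension lowers it further. The family $\mathcal V_1$ is also easy to tune, since it produces only $O(p^2)$ distinct classifiers on a given training sample. By Hoeffding's inequality, minimizing the error on an additional balanced validation sample of size $n'\gg\log p$ comes within $o_P(1)$ of the best of them. One may take $n'=o(n)$.

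COROLLARY 1. *Assume Condition 1.*

(i) *If $\mathcal W$ has dimension $o(\sqrt L)$, there are distributions $G_n$ with $R(G_n)\to0$ and $\inf_{w\in\mathcal W}W(\hat\delta_w)\xrightarrow{P}1/2$.*

(ii) *If $k=\lfloor\sqrt L\rfloor$, then $R(G_n)\to0$ implies $\inf_{w\in\mathcal V_k}W(\hat\delta_w)\xrightarrow{P}0$.*

**5. Conclusion.** In the model of Section 2, the worst case loss of optimally tuned FAIR is the factor $\frac14\log(p/n)$. Soft thresholding halves it, and the best families of bounded dimension reduce it to order $\{\log(p/n)\}^{1/4}$. A bounded loss requires a dimension that grows like $\sqrt{\log(p/n)}$, which is an argument for nonparametric weights.

These factors compare squared separations at the same sample size; they are not ratios of sample sizes. We have not determined the constants in Theorems 3 and 4, and we have not treated correlated features or estimated variances.

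## APPENDIX

The letters $c$ and $C$ denote positive absolute constants. To prove a uniform statement, we consider an arbitrary sequence $G_n$ and pass to subsequences along which the argument of $\bar\Phi$ converges in $[0,\infty]$. Put $\|w\|^2=Ew(X)^2$ and, with $0/0=0$,
$$S(w)=\frac{E\theta w(X)}{\|w\|},\qquad \hat S(w)=\frac{\sum_j\theta_jw(X_j)}{\{\sum_jw(X_j)^2\}^{1/2}} .$$
We have $W(\hat\delta_w)=\{\bar\Phi(a+b)+\bar\Phi(a-b)\}/2$, where $a=\hat S(w)/\sqrt n$ and $b$ is the component of $\boldsymbol\mu-\hat{\boldsymbol\mu}$ along the unit weight vector. This expression is at least $\bar\Phi(a_+)$. If $w$ is nonrandom, then $Eb^2\le1/n$, because $\hat{\boldsymbol\mu}$ is independent of the $X_j$. Hence
$$\begin{aligned}W(\hat\delta_w)&\ge\bar\Phi\big(\hat S(w)_+/\sqrt n\big)&&\text{for all }w,\\ W(\hat\delta_w)&=\bar\Phi\big(\hat S(w)/\sqrt n\big)+o_P(1)&&\text{for nonrandom }w.\end{aligned}\tag{A.1}$$

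PROOF OF THEOREM 1. Both $\sum\eta(X_j)^2$ and $\sum\theta_j\eta(X_j)$ have mean $pv$ and variance at most $B^2pv$. Thus $\{\sum\eta(X_j)^2\}^{1/2}=\sqrt{pv}+O_P(B)$. Given the $X_j$, the variable $\hat S(\eta)$ has this square root as its mean and has variance at most $B^2$. As $B^2=o(n)$, (A.1) proves the claim for $\hat\delta_\eta$. It also proves the claim for $R(G)$ when $D(G)\to\infty$.

Suppose that $D(G)\to D<\infty$. When $\boldsymbol\mu$ is known, the $X_j$ are sufficient for the effects in the training sample. Let $U_j$ be the coordinates of the new observation minus $\boldsymbol\mu$. Under the two classes, the pairs $(X_j,U_j)$ are independent with densities
$$f_\pm(x,u)=\phi(x)\phi(u)\int\cosh(\theta x\pm\theta u/\sqrt n)\,e^{-\theta^2(1+1/n)/2}\,dG(\theta).$$
So $\Lambda=\log(f_+/f_-)$ satisfies
$$\tanh\frac\Lambda2=\frac{\int\sinh(\theta x)\sinh(\theta u/\sqrt n)\,e^{-\theta^2(1+1/n)/2}\,dG}{\int\cosh(\theta x)\cosh(\theta u/\sqrt n)\,e^{-\theta^2(1+1/n)/2}\,dG}.$$
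Each integrand has constant sign. Let $u_0=2\sqrt{\log p}$. Since $Bu_0/\sqrt n\to0$, we get $\Lambda=\{2+o(1)\}\eta(x)u/\sqrt n$, uniformly in $x$ and $|u|\le u_0$.

The remainder $r=\{\Lambda-2\eta(x)u/\sqrt n\}1\{|u|\le u_0\}$ is odd in $u$, and $f_-(x,u)=f_+(x,-u)$. Therefore $E_+r=E_+\{r\tanh(\Lambda/2)\}$, and $|E_+r|+E_+r^2=o(v/n)$. Also $\max_j|U_j|\le u_0$ with probability tending to one. It follows that, under $f_+$,
$$\sum_j\Lambda(X_j,U_j)=\frac2{\sqrt n}\sum_j\eta(X_j)U_j+o_P(1).$$
Given the $X_j$ and $\theta_j$, the main term is normal with mean $2\sum\theta_j\eta(X_j)/n$ and variance $4\sum\eta(X_j)^2/n$. It thus converges in law to $N(2D,4D)$. Hence $R(G)=\frac12E_+\min(1,e^{-\sum\Lambda})\to\bar\Phi(\sqrt D)$. □

The remaining proofs use three published inequalities.

(I) [Haussler (1995).] Let $d\ge1$ and $0<\varepsilon\le1$. A set of $[-1,1]$-valued functions of dimension at most $d$ contains an $\varepsilon$-net of size at most $(C/\varepsilon)^d$ in $L_1$ of any probability measure.

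(II) [Györfi et al. (2002), Theorem 11.4, rescaled and combined with (I).] Let $\mathcal F$ be a set of $[-B,B]$-valued functions of dimension at most $d$, and put $\Delta_w=\{\theta-w(X)\}^2-\{\theta-\eta(X)\}^2$. Let $0<\varepsilon\le1/2$ and $0<a\le1$. With probability at least $1-\{C/(a\varepsilon)\}^de^{-c\varepsilon^2ap}$, the average of $\Delta_w$ over the $p$ coordinates is at least $(1-\varepsilon)E\Delta_w-2\varepsilon aB^2$ for all $w\in\mathcal F$.

(III) [Kearns and Saul (1998).] If $\xi$ is Bernoulli with mean $\gamma<1/2$, then for all real $s$,
$$\log Ee^{s(\xi-\gamma)}\le \frac{(1-2\gamma)s^2}{4\log\{(1-\gamma)/\gamma\}}.$$

Four lemmas precede the proof of Theorem 2. The first two relate $S$ to the classification error. For small $\sigma>0$, put $\ell=\log(1/\sigma^2)$, and call $w$ *$\sigma$-regular* if
$$|w(x)|\le\ell\,(1+|x|)\,\|w\|/\sigma<\infty\quad\text{for all }x.$$
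Write $[w]_b$ for $w$ truncated to $[-b,b]$, and let $\overline{\mathcal W}=\{[w]_b:w\in\mathcal W,\ 0<b<\infty\}$. This is again a family.

LEMMA A.1. *Let $\sigma^2=\tau n/p$ with $\tau>0$ fixed. If $w$ is nonrandom and $\sigma$-regular and $S(w)\ge\sigma$, then $W(\hat\delta_w)\le\bar\Phi(\sqrt\tau)+o_P(1)$.*

PROOF. The numerator of $\hat S(w)$ has mean at least $p\sigma\|w\|$ and standard deviation at most $B\sqrt p\,\|w\|=o(p\sigma\|w\|)$. With probability tending to one, all $X_j$ lie in $[-2B,2B]$. On this interval $w^2\le C\ell^2B^2\|w\|^2/\sigma^2=o(p\|w\|^2)$. Chebyshev's inequality for $\sum w(X_j)^21\{|X_j|\le2B\}$ now gives $\sum w(X_j)^2\le\{1+o_P(1)\}p\|w\|^2$. Apply (A.1). □

LEMMA A.2. *Let $\mathcal W$ have dimension at most $\sqrt L$, let $D(G)=O(L)$ and fix $\tau>0$. If $S(w)\le\sqrt{\tau n/p}$ on $\overline{\mathcal W}$, then $\inf_{w\in\mathcal W}W(\hat\delta_w)\ge\bar\Phi(\sqrt\tau)-o_P(1)$.*

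PROOF. Put $Q(w)=\sum_j\{2\theta_jw(X_j)-w(X_j)^2\}$. Then $\hat S(w)_+^2=\max_{s\ge0}Q(sw)$, and $Q(w)\le Q([w]_B)$ because $|\theta_j|\le B$. It therefore suffices to bound $Q$ on $\mathcal F=\{[w]_B:w\in\mathcal W\}$. On this set $EQ(w)\le pS(w)_+^2\le\tau n$.

Truncation at a fixed level does not increase the dimension. Apply (II) with $d=\lfloor\sqrt L\rfloor$, $\varepsilon=(\log p)^{-2}$ and $a=Cd\log p/(\varepsilon^2p)$ for a large $C$. With probability tending to one,
$$\sup_{\mathcal F}Q\le\tau n+\{Q(\eta)-pv\}+\varepsilon pv+CdB^2(\log p)^3 .$$
Here $Q(\eta)-pv=O_P(B\sqrt{pv})$ and $pv=O(nL)$, so the last three terms are $o_P(n)$. Apply (A.1). □

The density of $X$ is $f=m\phi$, where $m(x)=\int\cosh(\theta x)e^{-\theta^2/2}\,dG$. The function $m$ is even and convex, and $\eta=m'/m$ is odd and nondecreasing. For $x\ge0$,
$$1-E\theta^2/2\le m(x)\le1+xm'(x).\tag{A.2}$$
On $[0,\infty)$, put $h=m'\sqrt{2\phi}$, and associate with $w$ the function $u=w\sqrt{2\phi}$. Then
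$$E\theta w(X)=\int_0^\infty uh,\qquad\|w\|^2=\int_0^\infty u^2m,\qquad v=\int_0^\infty h^2/m.\tag{A.3}$$
We may exclude the trivial case in which $G$ is concentrated at zero. Then $g(x)=m'(x)/x$ is log-convex, because $\sinh(\theta x)/(\theta x)=\frac12\int_{-1}^1e^{s\theta x}ds$ makes it a positive mixture of exponentials.

Define
$$A(t)=E\theta X1\{|X|>t\},\qquad J(t)=E\eta(X)^21\{|X|>t\},$$
and let $x_a>0$ solve $\phi(x_a)=\sigma^2\ell^a$. As $\sigma\to0$, we have $x_a\sim\sqrt{2\ell}$, and $x_a-x_b\asymp\log\ell/\sqrt\ell$ for fixed $a<b$. Write $x_*=x_{-1/2}$. Let $\kappa=4$ for hard thresholding and $\kappa=8$ for soft thresholding.

LEMMA A.3. *Fix one of the two kinds of thresholding, and suppose that no $\sigma$-regular $\psi_t$ has $S(\psi_t)>\sigma$. Then, as $\sigma\to0$ and uniformly in $G$,*
$$v\le\{1+o(1)\}\,\sigma^2\ell/\kappa .$$
*For hard thresholding and small $\sigma$, moreover,*
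$$J(x_*)\le C\sigma^2,\qquad\text{and}\qquad 1/2\le m\le C,\quad h^2\le C\sigma^2\sqrt\ell\quad\text{on }[0,x_*].\tag{A.4}$$

PROOF. (a) *Preliminary bounds.* For small $\sigma$ we have $EZ^21\{|Z|>2\sqrt\ell\}\le\sigma^2$. So every random variable $\xi$ satisfies
$$E|Z\xi|\le2\sqrt\ell\,E|\xi|+\sigma(E\xi^2)^{1/2}.\tag{A.5}$$
Take $\xi=\eta(X)1\{|X|>t\}$ with $t\ge\sqrt\ell$. Then $J(t)=E\theta\xi=A(t)-EZ\xi\le3A(t)+\sigma\sqrt{J(t)}$, whence
$$J(t)\le6A(t)+\sigma^2,\qquad t\ge\sqrt\ell.\tag{A.6}$$
Since $m'$ is nondecreasing,
$$A(t)=2\int_t^\infty xm'(x)\phi(x)\,dx\ge2m'(t)\phi(t).\tag{A.7}$$
We also use $\int_0^t\phi^{-a}\le C\phi(t)^{-a}/t$ for $a=1/2$ and $a=1$. Put $q(t)=E\psi_t(Z)^2$. In both cases below, $S(\psi_0)\le\sigma$. This reads $E\theta^2\le\sigma(1+E\theta^2)^{1/2}$, so (A.2) gives $m\ge1-\sigma$.

(b) *Hard thresholding.* Stein's identity gives
$$\|\psi_t\|^2=A(t)+P(|X|>t)+2tf(t).$$
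If $S(\psi_t)=A(t)/\|\psi_t\|$ exceeded $\sigma$, then $\|\psi_t\|>\sigma$ and $\psi_t$ would be regular. Hence $A(t)\le\sigma\|\psi_t\|$ for every $t$. By (A.2) and (A.7), the same identity gives $\|\psi_t\|^2\le q(t)+(2+t^2)A(t)$, so
$$\|\psi_t\|\le\sqrt{q(t)}+(2+t^2)\sigma.\tag{A.8}$$
For $t>0$ we have $E|\psi_t(X)|\le A(t)/\eta(t)$. Applying (A.5) to $\|\psi_t\|^2=A(t)+EZ\psi_t(X)$ yields $\|\psi_t\|\le2\sigma\{1+\sqrt\ell/\eta(t)\}$. Thus
$$A(t)\le2\sigma^2\{1+\sqrt\ell/\eta(t)\}.\tag{A.9}$$
Together with (A.7), this gives $m'^2\phi\le\sigma^2(m'+\sqrt\ell\,m)$, and therefore
$$m'\le\sigma^2/\phi+\sigma\ell^{1/4}\sqrt{m/\phi}.\tag{A.10}$$
Dividing by $\sqrt m$ and integrating,
$$\sqrt{m(x_*)}\le1+\frac{C\sigma^2}{x_*\phi(x_*)}+\frac{C\sigma\ell^{1/4}}{x_*\sqrt{\phi(x_*)}}\le C .$$
Substituting this in (A.10) gives the bound on $h$ in (A.4).

Let $t'$ be the first point of $[x_*,\infty)$ at which $\eta\ge\sqrt\ell/2$, with $t'=\infty$ if there is none. By (A.6) and (A.9), $J(t')\le C\sigma^2$. On $[x_*,t')$ we have $f'/f=\eta-x\le-\sqrt\ell/2$. Hence $J(x_*)-J(t')\le\sqrt\ell f(x_*)\le C\sigma^2$. This proves (A.4). It follows that the part of $\int_0^\infty h^2/m$ outside $[2\ell^{1/4},x_2]$ is $O(\sigma^2\ell^{3/4})$.

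(c) *Soft thresholding.* The function $F(s)=E\psi_t(s+Z)^2$ is even and convex, with $F'(s)=2E\psi_t(s+Z)$. Thus $F(0)\le F(s)\le F(0)+sF'(s)$, and
$$q(t)\le\|\psi_t\|^2\le q(t)+2E\theta\psi_t(X).$$
Here $q(t)\asymp\phi(t)/(1+t)^3$. For $t\le x_1$, the left inequality shows that $\psi_t$ is regular. For these $t$ it follows that
$$\|\psi_t\|\le\sqrt{q(t)}+2\sigma,\qquad E\theta\psi_t(X)\le\sigma\sqrt{q(t)}+2\sigma^2.\tag{A.11}$$
Monotonicity of $m'$ gives $E\theta\psi_t(X)\ge cm'(t)\phi(t)/(1+t)^2$. Hence
$$h^2\le C\sigma^2\sqrt\ell+C\sigma^4\ell^2/\phi\quad\text{on }[0,x_1].$$
The integral of the last term over $[0,x_1]$ is $O(\sigma^2\sqrt\ell)$. Next, $q(x_{3/2})\asymp\sigma^2$, so (A.11) gives
$$A(x_1)\le\frac{x_1}{x_1-x_{3/2}}\,E\theta\psi_{x_{3/2}}(X)\le\frac{C\sigma^2\ell}{\log\ell}.$$
By (A.6), the part of $\int_0^\infty h^2/m$ outside $[2\ell^{1/4},x_2]$ is $o(\sigma^2\ell)$ in this case too.

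(d) *The main range.* Let $\ell^{1/4}\le t\le x_2$. By (A.8) and (A.11), in both cases and uniformly in $t$,
$$E\theta\psi_t(X)\le\{1+o(1)\}\sigma\sqrt{q(t)}.\tag{A.12}$$
Set $(r,c_t)=(0,t)$ for hard and $(r,c_t)=(1,1/t)$ for soft thresholding. Then $\psi_t(t+y/t)\ge c_ty^r$ for $y>0$, and $q(t)\sim2(2r)!\,c_t^2\phi(t)/t$.

Let $Y$ have density $y^re^{-y/2}/2^{r+1}$ on $(0,\infty)$. Its mean is $2r+2$. Put $s=t+(2r+2)/t$. Jensen's inequality and the log-convexity of $g$ give
$$\begin{aligned}E\theta\psi_t(X)&\ge2^{r+2}c_t\phi(t)\,E\big\{g(t+Y/t)\,e^{-Y/2-Y^2/(2t^2)}\big\}\\&\ge\{1-o(1)\}\,2^{r+2}c_t\phi(t)g(s)e^{-(r+1)}\\&=\{1-o(1)\}\,2^{r+1}c_t\sqrt{2\phi(t)}\,h(s)/t .\end{aligned}$$
Comparing with (A.12),
$$h(s)^2\le\{1+o(1)\}\,\sigma^2s\,\frac{(2r)!}{4^{r+1}}=\{1+o(1)\}\,\frac{\sigma^2s}{\kappa}.$$
The values of $s$ cover $[2\ell^{1/4},x_2]$. Since $m\ge1-\sigma$ and $x_2^2/2\sim\ell$, integration finishes the proof. □

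The last lemma supplies the examples. Let $K=\lfloor\{2(L-\sqrt L)\}^{1/2}\rfloor$, and let $\phi_2$ be the $N(0,2)$ density.

LEMMA A.4. *Let $0<\lambda=O(\sqrt{n/p})$, and let $0\le\beta(z)\le\sqrt z$ on $[1,K]$. Let $G$ be the symmetric distribution under which $2|\theta|$ has subprobability density*
$$2(2\pi)^{-1/4}\lambda\,z^{-1}e^{-z^2/8}\beta(z),\qquad1\le z\le K,$$
*with the remaining mass at zero. For large $n$, Condition 1(b) holds, $m\ge1-o(1)$ everywhere, and*
$$h(x)=\lambda\int_1^K\{\phi_2(x-z)-\phi_2(x+z)\}\beta(z)\,dz,\tag{A.13}$$
$$\{1-o(1)\}\int_0^Kh^2\le v\le\{1+o(1)\}\lambda^2\int_1^K\beta^2.\tag{A.14}$$
*In particular, $D(G)=O(L)$.*

PROOF. The mass away from zero and $E\theta^2$ are both $O(\lambda)$, and $K=o(B)$. With (A.2), this gives the first two claims. Completing the square in $m'(x)=\int\theta\sinh(\theta x)e^{-\theta^2/2}dG$ gives (A.13). In particular, $0\le h\le\lambda\sqrt K$. By (A.2),
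$$m(K)\le1+C\lambda K^{3/2}e^{K^2/4}=1+O\big(L^{3/4}e^{-\sqrt L/2}\big).$$
Now (A.14) follows from (A.3) and Young's convolution inequality. □

PROOF OF THEOREM 2. Let $\mathcal W$ be either family, and assume that $\kappa D_n/L\to\tau\in[0,\infty]$.

(a) *Upper bound.* If $\tau=0$, use $w=0$. Otherwise fix $0<\tau'<\tau$ and put $\sigma^2=\tau'n/p$, so that $\ell\sim L$. For large $n$, the conclusion of Lemma A.3 fails for every $G\in\Gamma$. Hence some regular $\psi_t$ has $S(\psi_t)>\sigma$. Lemma A.1 gives $\limsup W^*(\mathcal W)\le\bar\Phi(\sqrt{\tau'})$. Let $\tau'\uparrow\tau$.

(b) *Lower bound.* Let $\tau<\tau'<\infty$. Apply Lemma A.4 with
$$\lambda^2=\tau'n/(\kappa p),\qquad\beta(z)=\sqrt z\,1\{z\ge\sqrt K\}.$$
By (A.13), $h(x)\sim\lambda\sqrt x$ uniformly on $[2\sqrt K,K-\sqrt K]$. Thus $v\ge\{1-o(1)\}\lambda^2L$, and $G\in\Gamma$ for large $n$. Also $h/\lambda\to0$ pointwise, and Jensen's inequality gives
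$$h(x)\le\lambda(x^2+2)^{1/4}.\tag{A.15}$$

We bound $S(w)$ for $w=[\psi_t]_b$, uniformly in $b$. This function is positive, nondecreasing and concave on $(t,\infty)$. For large $t$, put $\omega(y)=w(t+y/t)/w(t+1/t)$. Then $\min(y,1)\le\omega(y)\le\max(y,1)$ for $y>0$. Substituting $x=t+y/t$ and using (A.15),
$$\frac{(\int uh)^2}{\int u^2}\le\{1+O(t^{-2})\}\,\lambda^2\,\frac{\{\int_0^\infty\omega(y)e^{-y/2}dy\}^2}{\int_0^\infty\omega(y)^2e^{-y}dy}.$$
For hard thresholding, $|\omega(y)-1|\le|y-1|/t^2$, so the last ratio is $4+O(t^{-2})$. For soft thresholding, $\omega$ is proportional to $\min(y,a)$ with $a=bt$, and the ratio equals
$$\frac{8(1-e^{-a/2})^2}{1-(1+a)e^{-a}} .$$
This is at most $8$, because $2+a\le2e^{a/2}$.

For $t\le t_0$, with $t_0$ fixed, rescale $w$ so that $w(t+1)=1$. Then $0\le w(x)\le1+x$ for $x\ge0$, and $w\ge1$ on $[t_0+1,\infty)$. So $\int u^2$ is bounded away from zero, while dominated convergence gives $\int uh=o(\lambda)$ uniformly.

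Let $n\to\infty$ and then $t_0\to\infty$. As $m\ge1-o(1)$, we obtain $\sup_{\overline{\mathcal W}}S^2\le\{\kappa+o(1)\}\lambda^2$. Lemma A.2 gives $\liminf W^*(\mathcal W)\ge\bar\Phi(\sqrt{\tau''})$ for every $\tau''>\tau'$. Let both decrease to $\tau$. □

PROOF OF THEOREM 3. In Lemma A.4, take $\beta$ to be the indicator of $\bigcup_{i\in\mathcal I}[i,i+1]$, where $\mathcal I\subset\{1,\dots,K-1\}$ is to be chosen. Then $h=\lambda\sum_{i\in\mathcal I}e_i$, with
$$e_i(x)=\int_i^{i+1}\{\phi_2(x-z)-\phi_2(x+z)\}\,dz,\qquad x\ge0 .$$
We have $e_i\ge0$, $\sum_ie_i\le1$, $\int e_i\le1$, and $e_i\ge\phi_2(1)-\phi_2(2)$ on $[i,i+1]$. By (A.14) and the Cauchy–Schwarz inequality,
$$v\ge c\lambda^2|\mathcal I|,\qquad\sum_i\Big(\int ue_i\Big)^2\le\int u^2\quad\text{for all }u.\tag{A.16}$$
We claim that, for large $n$, the set $\mathcal I$ can be chosen so that
$$|\mathcal I|\ge\sqrt{dK}/4\qquad\text{and}\qquad S(w)\le C\lambda\sqrt d\quad\text{on }\overline{\mathcal W}.\tag{A.17}$$
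If $d>K/16$, take all the indices. Then $S(w)^2\le v\le2\lambda^2K$, and (A.17) follows because $d\le\sqrt L\le K$.

Suppose now that $\gamma=\sqrt{d/K}\le1/4$. The subgraph of $[w]_b$ is $(\{s<w(x)\}\cap\{s<b\})\cup\{s<-b\}$. By Sauer's lemma, these sets cut out at most $(2N+1)(eN/d)^d$ subsets of any $N\ge d$ points. So $\overline{\mathcal W}$ has dimension at most $Cd$.

Let $\mathcal U$ consist of the functions $u=w\sqrt{2\phi}$ with $w\in\overline{\mathcal W}$ and $\int_0^\infty u^2=1$. Write $\bar u=[u]_{1/\sqrt d}$. Then
$$\int|u-\bar u|\le\sqrt d\int u^2=\sqrt d.$$
Multiplication by a fixed positive function preserves dimension, so the set of all $\bar u$ has dimension at most $Cd$. The measure $\sum_ie_i(x)\,dx$ has mass at most $K$. Apply (I) to the functions $\sqrt d\,\bar u$, with this measure normalized and $\varepsilon=d/K=\gamma^2$. We obtain a set $\mathcal N$ of at most $\gamma^{-C_1d}$ functions of the form $\bar u$ such that, for each $u\in\mathcal U$, some $u'\in\mathcal N$ satisfies
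$$\int|\bar u-u'|\sum_ie_i\le\sqrt d .$$

Include each index in $\mathcal I$ independently with probability $\gamma$. Fix $u'\in\mathcal N$ and put $a_i=\int u'e_i$. By (A.16), $\sum a_i^2\le1$, so $\sum_{i\in\mathcal I}a_i$ has mean at most $\gamma\sqrt K=\sqrt d$. Since $(1-\gamma)/\gamma\ge\gamma^{-1/2}$, (III) and Chernoff's bound give
$$P\Big(\sum_{i\in\mathcal I}a_i>\sqrt d+r\Big)\le\gamma^{r^2/2},\qquad r>0.$$
Take $r^2=2(C_1+1)d$. The union of these events over $\mathcal N$ has probability at most $\gamma^d\le1/4$. Also $|\mathcal I|\ge\gamma K/4$ with probability tending to one, because $\gamma K\ge\sqrt K$. Choose $\mathcal I$ of this size and outside the union. For every $u\in\mathcal U$, the three preceding displays give $\int uh\le\lambda(3\sqrt d+r)$. As $m\ge1-o(1)$, this proves (A.17).

Put $\rho=\sqrt d/L^{1/4}$, and assume that $\rho D_n\to\tau<\tau'<\infty$. By (A.16) and (A.17), $v\ge c_1\lambda^2\sqrt{dK}$ with $c_1$ absolute. Choose $\lambda^2=\tau'n/(c_1dp)$. For large $n$,
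$$D(G)\ge\tau'\sqrt{K/d}\ge\tau'/\rho\ge D_n,$$
while $S(w)\le C\sqrt{\tau'n/p}$ on $\overline{\mathcal W}$. Apply Lemma A.2 and let $\tau'\downarrow\tau$. □

PROOF OF THEOREM 4. The difference of two members of $\mathcal V_k$ has the form $ax+be^{x^2/4}$ on each of $O(k)$ intervals, and changes sign at most twice on each. This gives the bound on the dimension.

Suppose that $\sigma$ is small and that no $\sigma$-regular member of $\mathcal V_k$ has $S(w)>\sigma$. We show that
$$v\le C_2\sigma^2\big(1+\ell^{1/4}/\sqrt k\big).\tag{A.18}$$
Since $\mathcal V_k$ contains $\mathcal W_{\rm FAIR}$, (A.4) holds, and it suffices to bound $\int_0^{x_*}h^2$.

Let $N=\lceil\log_2\sqrt\ell\rceil$. Consider the point $x_*$, the points $x_*-2^{-j}$ for $1\le j\le N$, and the points $x_*-i$ for integers $1\le i\le x_*-1$. Call the intervals between consecutive points *cells*. There are $O(\sqrt\ell)$ cells of unit length, followed by $O(\log\ell)$ shorter ones. Adjacent lengths differ by a factor of at most two, and every length is at least $1/(2\sqrt\ell)$. For a cell $I$, put $b_I=|I|^{-1/2}\int_Ih$.

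For $x\ge2$ and $|y|\le1$, the log-convexity of $g$ gives $h(x)^2\le Ch(x-y)h(x+y)$, and hence $h(x)\le C\{h(x-y)+h(x+y)\}$. Let $x$ lie in a cell $I$ other than the first or the last, with neighbors $I^-$ and $I^+$. Averaging over $0\le y\le|I|/2$ gives $h(x)\le C|I|^{-1}\int_{I^-\cup I\cup I^+}h$. Therefore
$$\int_Ih^2\le C\big(b_{I^-}^2+b_I^2+b_{I^+}^2\big).$$
The last cell has length at most $\ell^{-1/2}$, so it contributes at most $C\sigma^2$ by (A.4). The first cell lies in $[0,3]$. On $[0,3]$, monotonicity of $m'$ gives $h\le Cb_I$ for a unit cell $I\subset[3,5]$. Altogether,
$$\int_0^{x_*}h^2\le C\sigma^2+C\sum_Ib_I^2.\tag{A.19}$$

Let $u\ge0$ be constant on each cell and zero elsewhere, and let $w$ be the associated odd function. By (A.4),
$$\sup w^2\le\frac{2\sqrt\ell\int u^2}{2\phi(x_*)}\le\frac{2\ell\,\|w\|^2}{\sigma^2},$$
so $w$ is regular. If $u$ is also a nonnegative combination of at most $k$ indicators of intervals, then $w$ has the form (4.1). In that case our assumption and $m\le C$ give
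$$\int uh\le C\sigma\Big(\int u^2\Big)^{1/2}.\tag{A.20}$$

First take $u=\sum b_I|I|^{-1/2}1_I$, summed over the $k$ cells with the largest $b_I$, or over all cells if there are fewer. By (A.20), the sum of $b_I^2$ over these cells is at most $C\sigma^2$. So every cell has $b_I\le C\sigma$, and every remaining cell has $b_I\le C\sigma/\sqrt k$.

Next take $u$ to be the indicator of the union of the unit cells, which is one interval. By (A.20), the sum of $b_I$ over the unit cells is at most $C\sigma\ell^{1/4}$. The shorter cells add at most $C\sigma\log\ell$. Hence
$$\sum_Ib_I^2\le C\sigma^2+\frac{C\sigma}{\sqrt k}\sum_Ib_I\le C\sigma^2\big(1+\ell^{1/4}/\sqrt k\big).$$
With (A.19), this proves (A.18).

Put $\rho=\sqrt k/L^{1/4}\le1$, and assume that $\rho D_n/(3C_2)\to\tau$. If $\tau=0$, use $w=0$. Otherwise fix $0<\tau'<\tau$ and let $\sigma^2=\tau'n/p$. For large $n$, (A.18) would imply $D(G)\le3C_2\tau'/\rho<D_n$. So every $G\in\Gamma$ admits a regular $w\in\mathcal V_k$ with $S(w)>\sigma$. Apply Lemma A.1 and let $\tau'\uparrow\tau$. □

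PROOF OF COROLLARY 1. For (i), let $1\le d=o(\sqrt L)$ bound the dimension, and take $D_n=(L^{1/4}/\sqrt d)^{1/2}\to\infty$. By Theorems 1 and 3, there are $G_n\in\Gamma$ with $R(G_n)\to0$ and $E\inf_{\mathcal W}W(\hat\delta_w)\ge1/2-o(1)$. The infimum never exceeds $1/2$, since $0\in\mathcal W$. It therefore converges to $1/2$ in probability.

For (ii), Theorem 1 gives $D(G_n)\to\infty$. Apply Theorem 4 with $D_n=\min\{D(G_n),p/n\}$. □

## REFERENCES

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, "naive Bayes," and some alternatives when there are many more variables than observations. *Bernoulli* **10** 989–1010.

Dicker, L. H. and Zhao, S. D. (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika* **103** 21–34.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philos. Trans. R. Soc. A* **367** 4449–4470.

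Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *J. Amer. Statist. Assoc.* **104** 1015–1028.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36** 2605–2637.

Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41** 2537–2571.

Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. *J. Mach. Learn. Res.* **10** 1687–1704.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

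Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA* **106** 8859–8864.

Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proc. 14th Conference on Uncertainty in Artificial Intelligence* 311–319.

Maiorov, V. and Ratsaby, J. (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* **15** 291–300.

Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Ouyang, Y. and Liang, F. (2017). An empirical Bayes approach for high dimensional classification. arXiv:1702.05056.

Tibshirani, R., Hastie, T., Narasimhan, B. and Chu, G. (2002). Diagnosis of multiple cancer types by shrunken centroids of gene expression. *Proc. Natl. Acad. Sci. USA* **99** 6567–6572.
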